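\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hmin}{h_{\min}}
\newcommand{\norm}[2]{\lVert #1 \rVert_{#2}}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\conv}{conv}
\setlist[enumerate]{label={\rm(\roman*)}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
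\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Finite element approximation of stable solutions to a stationary mean field game system: optimal rates and a sharp grading exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Galerkin approximation, by Lagrange elements of degree $k$, of stable solutions to a stationary mean field game system on the $d$-dimensional torus, with a quadratic Hamiltonian and a $W^{2,\infty}$ coupling that need not be monotone. The solution is assumed to lie in $W^{k+1,\infty}$, which is automatic for $k=1$. We prove existence, local uniqueness and optimal $H^1$ and $L^2$ error estimates on all sufficiently fine shape-regular meshes if $d\le2$, and on those with $\hmin\ge c\,h^{(d+2k)/(d-2)}$ if $d\ge3$. This exponent is sharp. For every larger exponent and every stable $C^{k+1}$ solution with a nonconstant value function, we construct shape-regular meshes on which no discrete solution is uniformly close to the exact one. On quasi-uniform meshes we obtain, in every dimension, quasi-optimality in $W^{1,q}$ for $2\le q\le\infty$, also for nonseparable $C^3$ Hamiltonians of arbitrary growth.
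\end{abstract}

\noindent\emph{2020 Mathematics subject classification.} 35Q89, 65N30, 65N15, 65N50.\\
\emph{Keywords and phrases.} Mean field games, stable solutions, finite element method, graded meshes.

\section{Introduction}

The theory of mean field games (MFG), which goes back to Lasry-Lions \cite{LL} and Huang-Malham\'e-Caines \cite{HMC}, describes equilibria in large populations of identical players through a Hamilton-Jacobi equation coupled with a Fokker-Planck equation.

Most convergence results for discretizations of such systems assume that the coupling is monotone. We mention \cite{ACC} for finite differences and the works of Osborne and Smears \cite{OS1,OS2,OS3} for finite elements. Without monotonicity there may be several equilibria, and it is natural to work near a \emph{stable} one in the sense of Briani and Cardaliaguet \cite{BC}, that is, one at which the linearized system has only the trivial solution. Berry, Ley and Silva \cite{BLS} developed this approach for the system
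\begin{equation}\label{eq:mfg}
\begin{cases}
-\Delta u+\frac12|Du|^2+\lambda u=f(m) & \text{in }\TT^d,\\
-\Delta m-\diver(mDu)+\lambda m=\lambda m_0 & \text{in }\TT^d,
\end{cases}
\end{equation}
where $\lambda>0$, $f\in W^{2,\infty}(\RR)$ and $m_0$ is a H\"older continuous probability density. Using the Brezzi-Rappaz-Raviart theorem \cite{BRR}, they proved in \cite[Theorem 5.4]{BLS} that, for $d\le3$ and linear elements on quasi-uniform meshes, each stable solution is approximated by a locally unique Galerkin solution. Their error estimate is in $W^{1,p}\times L^q$, with $3<p,q<6$ and $1/p+1/q=1/2$. Its order is $(p-3)/p<1/2$ if $d=3$, and at most $(p-2)/p<2/3$ if $d\le2$. The same authors later improved these rates in \cite{BLS2}, where quasi-optimal estimates are derived for $C^{1,1}$ Hamiltonians from a nonsmooth version of the abstract theorem. Berry \cite{B} treated time-dependent systems, with linear elements on quasi-uniform meshes and $d\le3$.

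The main obstacle in \eqref{eq:mfg} is that the terms $|Du|^2$ and $\diver(mDu)$ do not define maps from $H^1\times H^1$ to $H^{-1}$ when $d\ge2$. Energy estimates are therefore not enough, and stability of the Ritz projection in stronger norms is usually obtained from strong restrictions on the mesh. In this paper we determine how much grading the method tolerates.

\medskip
Our main result (Theorem \ref{thm:main} below) concerns Lagrange elements of any degree $k$ in any dimension. Let $h$ and $\hmin$ be the largest and the smallest element diameters of a shape-regular mesh, and let $y=(u,m)\in W^{k+1,\infty}$ be a stable solution. This regularity is automatic if $k=1$. Assume that $h$ is small and that
\begin{equation}\label{eq:intro}
d\le2\qquad\text{or}\qquad \hmin\ge c_0\,h^{\frac{d+2k}{d-2}}.
\end{equation}
For linear elements in dimension three this reads $\hmin\ge c_0h^5$. We prove that there is exactly one Galerkin solution $y_h=(u_h,m_h)$ with $u_h$ in a fixed $L^\infty$ ball around $u$, that it converges uniformly, and that
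\[
\norm{y-y_h}{L^2}+h\norm{y-y_h}{H^1}\le Ch^{k+1}.
\]
On quasi-uniform meshes, $y_h$ is quasi-optimal in $W^{1,q}$ for all $2\le q\le\infty$, with no logarithmic factor, and the $L^q$ error is $O(h^{k+1})$ for $q<\infty$. Thus, under the assumptions of \cite[Theorem 5.4]{BLS}, both unknowns converge with order $1$ in $W^{1,\infty}$ and with order $2$ in $L^q$. Under a stronger grading condition, which quasi-uniform meshes satisfy, the same estimates hold for $C^3$ Hamiltonians $H(x,p,m)$ of arbitrary growth (Theorem \ref{thm:general} below).

Our second result (Theorem \ref{thm:sharp} below) shows that the exponent in \eqref{eq:intro} cannot be increased. Let $d\ge3$ and $\gamma>(d+2k)/(d-2)$, and let $y\in C^{k+1}$ be any stable solution with $u$ nonconstant. We construct a shape-regular sequence of meshes, with $h\to0$ and $\hmin\ge h^\gamma$, on which the discrete system has no solution with $u_h$ in a fixed $L^\infty$ ball around $u$. The shape-regularity constant depends on $\gamma$.

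To our knowledge, both the existence theorem under \eqref{eq:intro} and its converse are new. We do not treat boundary conditions or nonsmooth Hamiltonians, for which we refer to \cite{BLS2,OS2,OS3}.

\medskip
The existence proof separates the scales above and below $h$. Above $h$, we show that on every shape-regular mesh the linearized problem satisfies an averaged form of the $W^{1,\infty}$ estimate. Pointwise estimates of this kind are classical on quasi-uniform meshes \cite{RS,S98,Do,DRS} and are known on mildly graded ones \cite{DLSW}. Their use for nonlinear equations goes back at least to Frehse and Rannacher \cite{FR}. Our argument is a Campanato iteration stopped at scale $h$, an idea taken from homogenization \cite{AL,AS}. Campanato's method was applied to finite elements by Dolzmann \cite{Do}. Below $h$, we use Widman's hole-filling technique \cite{W}. See \cite{BR,DSS} for related discrete regularity results.

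For the converse, we use very thin elements to tie together the values of discrete functions at distant points, much as stiff fibres do in composite materials \cite{PS}. Each group of thin elements acts as a lever, and a self-similar chain of levers amplifies an error of size $h^{k+1}$ to size one.

\medskip
Section \ref{sec:setting} introduces the discrete problem and rewrites it as an equation for the error. Section \ref{sec:linear} contains the linear estimates. The approximation theorems are proved in Section \ref{sec:fem} and the sharpness of the exponent in Section \ref{sec:sharp}. The construction of a single lever is postponed to Appendix \ref{sec:lever}.

\paragraph{Notations}
Functions on $\TT^d=\RR^d/\mathbb Z^d$ are identified with periodic functions. Unless a domain is indicated, norms and integrals are taken over $\TT^d$. We write $\cD w=(w,Dw)$, $Q_r(z)=z+(-r,r)^d$ and
\[
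\cM_rg(z)=\Big(\frac1{|Q_r(z)|}\int_{Q_r(z)}|g|^2\Big)^{1/2}.
\]
If $r\ge h$, Fubini's theorem gives $\cM_rg\le2^{d/2}\cM_{2r}(\cM_hg)$. Hence, by Jensen's inequality,
\begin{equation}\label{eq:avg}
2^{-d/2}\norm{\cM_rg}{L^q}\le\norm{\cM_hg}{L^q}\le\norm g{L^q}\qquad\text{for } r\ge h,\ 2\le q\le\infty.
\end{equation}
Moreover $\norm{\cM_hg}{L^2}=\norm g{L^2}$. We write $X\simeq Y$ when $C^{-1}Y\le X\le CY$.

\section{The mean field game system and its discretization}\label{sec:setting}

This section fixes the assumptions, collects the finite element facts that we need, and derives the equation satisfied by the error.

\subsection{Stable solutions}

\begin{defi}[Stable solutions, \cite{BC,BLS}]
A classical solution $(u,m)$ to \eqref{eq:mfg} is \emph{stable} if the system
\begin{equation}\label{eq:lin}
\begin{cases}
-\Delta v+Du\cdot Dv+\lambda v=f'(m)\rho & \text{in }\TT^d,\\
-\Delta\rho-\diver(\rho Du)+\lambda\rho=\diver(mDv) & \text{in }\TT^d
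\end{cases}
\end{equation}
has no nonzero classical solution.
\end{defi}

Except in Section \ref{sec:general}, we assume the following.
\begin{enumerate}[label={\bf(H)}]
\item $\lambda>0$, $f\in W^{2,\infty}(\RR)$, $m_0\in C^{0,\alpha}(\TT^d)$ is a probability density for some $\alpha\in(0,1)$, and $y=(u,m)\in C^{2,\alpha}(\TT^d;\RR^2)$ is a stable solution to \eqref{eq:mfg}.
\end{enumerate}
Solutions with this regularity exist, and they are stable if $f'\ge0$ or if $\lambda$ is large \cite[Theorems 2.1 and 2.9]{BLS}.

Set $\Lambda=1+\norm m{L^\infty}^2$. For $w=(v,\rho)$ and $\Phi=(\phi,\psi)$ in $H^1(\TT^d;\RR^2)$, define
\begin{align*}
\fb(\rho,\psi)&=\int(D\rho+\rho Du)\cdot D\psi+\lambda\rho\psi,\\
\fa(w,\Phi)&=\Lambda\int\Big[Dv\cdot D\phi+\big(Du\cdot Dv+\lambda v-f'(m)\rho\big)\phi\Big]+\fb(\rho,\psi)+\int mDv\cdot D\psi.
\end{align*}
Weak solutions to \eqref{eq:lin} are classical \cite[Lemma 2.7]{BLS}. After integrating the term $\rho Du\cdot D\psi$ by parts, we see that $\fa$ has the following property, with $A(\xi_1,\xi_2)=(\Lambda\xi_1,\xi_2+m\xi_1)$.
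\begin{enumerate}[label={\bf(A)}]
\item $\fa(w,\Phi)=\int ADw\cdot D\Phi+(B_1Dw+B_0w)\cdot\Phi$, where $A$ and $B_1$ are Lipschitz continuous, $B_0$ is bounded, and $A\xi\cdot\xi\ge\frac12|\xi|^2$. Moreover, $\fa(w,\cdot)=0$ implies $w=0$.
\end{enumerate}
The scalar form $\fb$ has the same property, by the uniqueness statement in \cite[Lemma 2.2]{BLS}. All our linear estimates use only (A).

By the Fredholm alternative and the $W^{2,p}$ theory of strongly elliptic systems, (A) implies that the adjoint problem is well posed. Namely, for $1<p\le2$ and $g\in L^p$ there is $\Phi\in W^{2,p}$ such that
\begin{equation}\label{eq:dual}
\fa(w,\Phi)=\int g\cdot w\quad\text{for all }w\in W^{1,p'},\qquad\norm\Phi{W^{2,p}}\le C_p\norm g{L^p}.
\end{equation}

\subsection{Finite element spaces}

A \emph{mesh} is a conforming periodic triangulation of $\RR^d$ by closed simplices $K$. We denote their diameters by $h_K$ and set $h=\max h_K$ and $\hmin=\min h_K$. The mesh is \emph{$\sigma$-regular} if each $K$ contains a ball of diameter $h_K/\sigma$. Let $V_h$ be the space of continuous periodic functions that are polynomials of degree at most $k\ge1$ on each element, and let $X_h=V_h\times V_h$. The discrete problem is to find $y_h=(u_h,m_h)\in X_h$ such that
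\begin{equation}\label{eq:fem}
\begin{cases}
\int Du_h\cdot D\phi+\big(\frac12|Du_h|^2+\lambda u_h-f(m_h)\big)\phi=0 & \text{for all }\phi\in V_h,\\[2pt]
\int(Dm_h+m_hDu_h)\cdot D\psi+\lambda(m_h-m_0)\psi=0 & \text{for all }\psi\in V_h.
\end{cases}
\end{equation}
For $k=1$ this is the scheme of \cite{BLS}. Until the end of Section \ref{sec:fem}, meshes are $\sigma$-regular and $h\le h_0$. The threshold $h_0$ and the constants $C$ may depend on $d$, $k$, $\sigma$, the data and $y$.

We use the standard inverse inequalities and interpolation estimates \cite{BS}. Let $I_h$ be the nodal interpolation operator. If $\chi$ is Lipschitz continuous and $w$ is a polynomial of degree at most $k$ on $K$, then
\begin{equation}\label{eq:comm}
\norm{DI_h(\chi w)-\chi Dw}{L^q(K)}\le C\norm{D\chi}{L^\infty(K)}\norm w{L^q(K)},\qquad q\in\{2,\infty\}.
\end{equation}
Indeed, the left-hand side does not change when a constant is added to $\chi$. We may thus assume that $|\chi|\le h_K\norm{D\chi}{L^\infty(K)}$ on $K$ and apply inverse inequalities to both terms.

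Let $\Pi_h$ be the Scott-Zhang projection onto $V_h$ \cite{SZ}, with $\Pi_h=I_h$ if $d=1$. It is locally stable for the $W^{1,p}$ norm and seminorm, $1\le p\le\infty$, it enlarges supports by at most $2h$, and $\norm{\varphi-\Pi_h\varphi}{W^{1,p}}\le Ch\norm{D^2\varphi}{L^p}$.

The next lemma is due to Schatz \cite{S74}. We recall the proof because the independence of $\sigma$ will be needed in Section \ref{sec:sharp}.

\begin{lem}\label{lem:infsup}
There is a constant $C_\fa$, depending only on $\fa$, such that, for $h\le h_0(\sigma)$,
\begin{equation}\label{eq:infsup}
\norm{w_h}{H^1}\le C_\fa\sup_{0\ne\Phi_h\in X_h}\frac{\fa(w_h,\Phi_h)}{\norm{\Phi_h}{H^1}}\qquad\text{for all }w_h\in X_h.
\end{equation}
The same holds for $\fb$ on $V_h$. The projection $P_h\colon H^1\to X_h$ defined by $\fa(w-P_hw,\cdot)=0$ on $X_h$ satisfies
\begin{equation}\label{eq:AN}
\norm{w-P_hw}{L^2}+h\norm{w-P_hw}{H^1}\le Ch\norm w{H^1}.
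\end{equation}
\end{lem}

\begin{proof}
Let $S$ be the supremum, and let $C'$ denote constants depending only on $\fa$. G\aa rding's inequality gives $\norm{w_h}{H^1}\le C'(S+\norm{w_h}{L^2})$. Solve \eqref{eq:dual} with $g=w_h$ and write $\Phi=(\Phi-\Pi_h\Phi)+\Pi_h\Phi$. This yields $\norm{w_h}{L^2}\le Ch\norm{w_h}{H^1}+(C'+Ch)S$, and \eqref{eq:infsup} follows for small $h$. Hence $P_h$ is well defined and bounded on $H^1$. The same duality argument with $g=w-P_hw$ gives \eqref{eq:AN}.
\end{proof}

\subsection{Reformulation of the discrete system}

Write $e=(e_u,e_m)=y_h-y$. Subtracting the weak form of \eqref{eq:mfg} from \eqref{eq:fem}, we find that $y_h\in X_h$ solves \eqref{eq:fem} if and only if
\begin{equation}\label{eq:error}
\fa(e,\Phi_h)+\cR(e;\Phi_h)=0\qquad\text{for all }\Phi_h\in X_h,
\end{equation}
where
\[
\cR(e;\Phi)=\Lambda\int\Big(\frac12|De_u|^2-\fr(e_m)\Big)\phi+\int e_mDe_u\cdot D\psi,\qquad \fr(\rho)=f(m+\rho)-f(m)-f'(m)\rho.
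\]
Note that $\fr(0)=0$ and $|\fr'(\rho)|\le C\min\{1,|\rho|\}$.

\section{Estimates for the linearized system}\label{sec:linear}

We now estimate discrete solutions of the linearized system, first on cubes larger than $h$ and then on smaller ones. No lower bound on $\hmin$ is assumed in this section. The centre $z$ of the cubes is often omitted.

\subsection{Estimates above the mesh size}

We say that $w\in H^1(Q_r;\RR^2)$ is \emph{discrete in $Q_r$} if it is a polynomial of degree at most $k$ on every element contained in $Q_r$. We start with a local energy estimate of the type proved in \cite{NS,DGS}.

\begin{lem}\label{lem:cacc}
Let $8h\le r\le1/2$, let $w$ be discrete in $Q_r(z)$, and let $\tilde A$ be either $A$ or the constant $A(z)$. Assume that $|\int\tilde ADw\cdot D\Phi_h|\le\Xi\norm{D\Phi_h}{L^2}$ for all $\Phi_h\in X_h$ supported in $Q_r$. Then
\[
\norm{Dw}{L^2(Q_{r/2})}\le C\big(r^{-1}\norm w{L^2(Q_r)}+\Xi\big).
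\]
\end{lem}

\begin{proof}
Let $0\le\chi\le1$ be equal to $1$ on $Q_{r/2}$ and supported in $Q_{3r/4}$, with $|D\chi|\le C/r$. Take $\Phi_h=I_h(\chi^2w)$. On each element $K$ meeting the support of $\chi$, \eqref{eq:comm} and the inverse inequality give
\begin{gather*}
\norm{D\Phi_h-\chi^2Dw}{L^2(K)}\le Cr^{-1}\norm\chi{L^\infty(K)}\norm w{L^2(K)},\\
\norm\chi{L^\infty(K)}\norm{Dw}{L^2(K)}\le\norm{\chi Dw}{L^2(K)}+Cr^{-1}\norm w{L^2(K)}.
\end{gather*}
With $Y=\norm{\chi Dw}{L^2(Q_r)}$ and $Z=r^{-1}\norm w{L^2(Q_r)}$, we obtain $\frac12Y^2\le C(\Xi+Z)(Y+Z)$, which proves the claim.
\end{proof}

\begin{lem}[Lipschitz estimate down to scale $h$]\label{lem:lip}
Let $h\le R\le1/2$. Assume that $w$ is discrete in $Q_R(z)$ and that $\fa(w,\Phi_h)=0$ for all $\Phi_h\in X_h$ supported in $Q_R(z)$. Then
\[
\cM_h\cD w(z)\le C\cM_R\cD w(z).
\]
If $R\ge8h$, we also have $\cM_h\cD w(z)\le CR^{-1}\cM_Rw(z)$.
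\end{lem}

\begin{proof}
All averages are centred at $z$. Set $Y(r)=\cM_r\cD w$, $E(r)=\min_{\xi\in\RR^{2\times d}}\cM_r(Dw-\xi)$ and $A_0=A(z)$. Let $8h\le r\le R$. Subtract from $w$ an affine function to obtain $\tilde w$ such that $\tilde w$ and $D\tilde w$ have mean zero on $Q_r$. Then $\cM_rD\tilde w=E(r)$ and $\cM_r\tilde w\le CrE(r)$. Since $|A-A_0|\le Cr$ on $Q_r$, the equation and Poincar\'e's inequality give
\begin{equation}\label{eq:frozen}
\Big|\int A_0D\tilde w\cdot D\Phi_h\Big|=\Big|\int A_0Dw\cdot D\Phi_h\Big|\le Cr^{1+d/2}Y(r)\norm{D\Phi_h}{L^2}
\end{equation}
for all $\Phi_h\in X_h$ supported in $Q_r$.

For $\Phi\in C_c^\infty(Q_{r/2};\RR^2)$ put $L^*\Phi=-\diver(A_0^TD\Phi)$. By the Fourier transform and Poincar\'e's inequality, $r^{-1}\norm{D\Phi}{L^2}+\norm{D^2\Phi}{L^2}\le C\norm{L^*\Phi}{L^2}$. Splitting $\Phi=(\Phi-\Pi_h\Phi)+\Pi_h\Phi$ and using \eqref{eq:frozen}, we get
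\[
\Big|\int\tilde w\cdot L^*\Phi\Big|\le Cr^{d/2}\big(hE(r)+r^2Y(r)\big)\norm{L^*\Phi}{L^2}.
\]
Let $U$ be the projection of $\tilde w$, in $L^2(Q_{r/2})$, onto the orthogonal complement of all these $L^*\Phi$. Then $\diver(A_0DU)=0$ in $Q_{r/2}$, and
\[
\cM_{r/2}U\le CrE(r),\qquad\cM_{r/2}(\tilde w-U)\le C\big(hE(r)+r^2Y(r)\big).
\]
The interior estimates for systems with constant coefficients give $|D^2U|\le CE(r)/r$ in $Q_{r/4}$. If $T$ is the first order Taylor polynomial of $U$ at $z$ and $0<\tau\le1/8$, it follows that
\[
\cM_{2\tau r}(\tilde w-T)\le C\tau^2rE(r)+C\tau^{-d/2}\big(hE(r)+r^2Y(r)\big).
\]
The function $\tilde w-T$ also satisfies \eqref{eq:frozen}. If $\tau r\ge4h$, Lemma \ref{lem:cacc} on $Q_{2\tau r}$ yields
\[
E(\tau r)\le C\tau E(r)+C\tau^{-1-d/2}\Big(\frac hrE(r)+rY(r)\Big).
\]
We fix $\tau$ small, and then $L\ge4/\tau$ large, so that $E(\tau r)\le\frac12E(r)+CrY(r)$ for $Lh\le r\le R$.

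Let $g(r)$ be the modulus of the mean of $\cD w$ on $Q_r$. Poincar\'e's inequality gives $Y\simeq g+E$ and $g(\tau r)\le g(r)+C'(E(r)+rY(r))$ for some $C'\ge1$. Hence $S=g+2C'E$ satisfies $S\simeq Y$ and
\[
S(\tau r)\le(1+Cr)S(r)\qquad\text{for }Lh\le r\le R.
\]
The product of the factors $1+C\tau^jR$, $j\ge0$, is bounded. Therefore $Y(r)\le CY(R)$ for some $r\in[h,Lh)$, and the first estimate follows.

For the second one, an integration by parts in the term containing $B_1$ shows that Lemma \ref{lem:cacc} applies on $Q_R$ with $\tilde A=A$ and $\Xi=C\norm w{L^2(Q_R)}$. We combine it with the first estimate on $Q_{R/2}$.
\end{proof}

We shall apply this lemma to solutions $w_h\in X_h$ of
\begin{equation}\label{eq:rhs}
\fa(w_h,\Phi_h)=\int G\cdot\cD\Phi_h\qquad\text{for all }\Phi_h\in X_h.
\end{equation}
We say that the bounded field $G$ is \emph{dominated} by a bounded function $g$ if
\[
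\int_S|G\cdot\cD\Phi_h|\le\norm g{L^2(S)}\norm{\Phi_h}{H^1(\TT^d)}\qquad\text{for all measurable }S\subset\TT^d\text{ and all }\Phi_h\in X_h.
\]
For instance, $G$ is dominated by $|G|$.

\begin{prop}\label{prop:large}
Let $2\le q\le\infty$. The following estimates hold with $C$ independent of $q$.
\begin{enumerate}
\item For $w\in W^{1,\infty}$, we have $\norm{\cM_h\cD(w-P_hw)}{L^q}\le C\inf_{w_h\in X_h}\norm{w-w_h}{W^{1,q}}$.
\item If $w_h$ solves \eqref{eq:rhs} and $G$ is dominated by $g$, then $\norm{\cM_h\cD w_h}{L^q}\le C|\log h|\,\norm{\cM_hg}{L^q}$.
\end{enumerate}
\end{prop}

\begin{proof}
Fix $z$, set $r_j=2^jh$, and let $n$ be such that $1/4<r_{n+1}\le1/2$. Since $h$ is small, $n\ge3$.

(i) For $3\le j\le n$, let $\chi_j\in C_c^\infty(Q_{r_{j+1}})$ be equal to $1$ on $Q_{r_j}$, with $|D\chi_j|\le C/r_j$. Set $W_j=\chi_j(w-c_j)$, where $c_j$ is the mean of $w$ on $Q_{r_{j+1}}$, and set $W_{n+1}=w$. Then
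\[
w=W_3+\sum_{j=3}^n(W_{j+1}-W_j),\qquad\norm{W_j}{H^1}\le Cr_j^{d/2}\cM_{r_{j+1}}\cD w(z).
\]
The function $W_{j+1}-W_j$ is constant on $Q_{r_j}$, so $Z_j=(I-P_h)(W_{j+1}-W_j)$ is discrete there. By Lemma \ref{lem:lip} and \eqref{eq:AN},
\[
\cM_h\cD Z_j(z)\le Cr_j^{-1-d/2}\norm{Z_j}{L^2}\le C2^{-j}\cM_{r_{j+2}}\cD w(z).
\]
The contribution of $W_3$ is at most $Ch^{-d/2}\norm{W_3}{H^1}$. Hence
\[
\cM_h\cD(w-P_hw)(z)\le C\sum_{j=3}^{n+2}2^{-j}\cM_{r_j}\cD w(z).
\]
We take the $L^q$ norm in $z$, use \eqref{eq:avg}, and replace $w$ by $w-w_h$.

(ii) Split $G$ according to the partition of $\TT^d$ into $Q_{r_3}$, the sets $Q_{r_{j+1}}\setminus Q_{r_j}$ for $3\le j<n$, and $\TT^d\setminus Q_{r_n}$. By \eqref{eq:infsup}, the solution associated with a piece $S$ has $H^1$ norm at most $C\norm g{L^2(S)}$. We estimate the first solution directly, and the others by Lemma \ref{lem:lip} on the cube $Q_{r_j}$ where their right-hand side vanishes. This gives $\cM_h\cD w_h(z)\le C\sum_{j=3}^{n+2}\cM_{r_j}g(z)$, and we conclude with \eqref{eq:avg}.
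\end{proof}

\subsection{Estimates below the mesh size}

Given $\delta\in[0,1/4]$, we define the Morrey norm
\[
\cN(g)=\sup_z\sup_{0<r\le h}(r/h)^{d/2-\delta}\cM_rg(z).
\]
It satisfies $\norm{\cM_hg}{L^\infty}\le\cN(g)\le\norm g{L^\infty}$.

\begin{prop}\label{prop:small}
There is $\delta\in[0,1/4]$, depending only on $d$, $k$, $\sigma$ and $\fa$, and positive if $d\ge2$, with the following property. If $w_h$ solves \eqref{eq:rhs} and $G$ is dominated by $g$, then
\[
\cN(\cD w_h)\le C\big(\norm{\cM_h\cD w_h}{L^\infty}+\cN(g)\big).
\]
\end{prop}

\begin{proof}
The estimate is trivial for $\delta=0$, which is our choice if $d=1$. Let $d\ge2$. Elements sharing a vertex have comparable diameters. Hence there is a continuous piecewise affine function $\hbar$ with $\hbar\simeq h_K$ on each $K$ and $|D\hbar|\le C$. Fix $z$ and let $r_z\le h$ be a small fixed multiple of $\hbar(z)$. Then the elements meeting $Q_{r_z}$ have diameter $\simeq r_z$. Moreover, there is a constant $L\ge2$ such that, for every $r\ge r_z$, the elements meeting $\overline{Q_r}$ lie in $Q_{Lr}$.

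Set $\varphi(r)=\norm{Dw_h}{L^2(Q_r)}^2$ and $\Xi=\norm{\cM_h\cD w_h}{L^\infty}+\cN(g)$. Let $r\ge r_z$ be such that $R=2L^2r\le h$. Let $\chi$ be a cutoff function equal to $1$ on $Q_{Lr}$ and supported in $Q_{2Lr}$. We test \eqref{eq:rhs} with $\Phi_h=I_h(\chi(w_h-c))$, where $c$ is the mean of $w_h$ on $Q_R\setminus Q_r$. On the elements meeting $\overline{Q_r}$ we have $D\Phi_h=Dw_h$. The other elements in the support of $\Phi_h$ lie in $Q_R\setminus Q_r$. By \eqref{eq:comm} and Poincar\'e's inequality on this connected set, they contribute at most $C(\varphi(R)-\varphi(r))$ to $\norm{D\Phi_h}{L^2}^2$. Using also $\norm{\Phi_h}{L^2}\le CR\norm{D\Phi_h}{L^2}$, we obtain
\[
\varphi(r)\le C\big(\varphi(R)-\varphi(r)\big)+C\big(R\norm{\cD w_h}{L^2(Q_R)}+\norm g{L^2(Q_R)}\big)\varphi(R)^{1/2}.
\]
We apply Young's inequality and add $C\varphi(r)$ to both sides. This gives a constant $\vartheta<1$, independent of $\delta$, such that
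\[
\varphi(r)\le\vartheta\varphi(2L^2r)+C\Xi^2h^d(r/h)^{2\delta}.
\]
Choose $\delta\in(0,1/4]$ with $\vartheta(2L^2)^{2\delta}<1$. Since $\varphi(Lh)\le C\Xi^2h^d$, iteration yields $\varphi(r)\le C\Xi^2h^d(r/h)^{2\delta}$ for $r_z\le r\le Lh$. This bound extends to $r<r_z$, because the inverse inequality then gives $\varphi(r)\le C(r/r_z)^d\varphi(Lr_z)$.

Finally, by the H\"older and Sobolev inequalities,
\[
\norm{w_h}{L^2(Q_r)}\le C(r/h)^\delta\big(\norm{w_h}{L^2(Q_h)}+h\norm{Dw_h}{L^2(Q_h)}\big)\le C\Xi h^{d/2}(r/h)^\delta.\qedhere
\]
\end{proof}

We fix this value of $\delta$. The nonlinear terms will be controlled through the norm
\[
\mu(g)=\norm{\cM_hg}{L^\infty}+\sum_{j\ge0}2^{-j}h\norm{\cM_{2^{-j}h}\,g}{L^\infty},
\]
which is of Kato type and satisfies $\mu(g)\le3\norm g{L^\infty}$.

\begin{lem}\label{lem:mult}
\begin{enumerate}
\item If $g$ is bounded and $w$ is Lipschitz continuous, then
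\[
\norm{gw}{L^2}\le C\mu(g)\norm w{H^1}\qquad\text{and}\qquad\norm w{L^\infty}\le C\mu(\cD w).
\]
\item Let $\Theta=1$ if $d\le2$ and $\Theta=1+h(h/\hmin)^{d/2-1-\delta}$ if $d\ge3$. For $w_h\in X_h$,
\[
\norm{\cD w_h}{L^\infty}\le C(h/\hmin)^{d/2-\delta}\cN(\cD w_h)\qquad\text{and}\qquad\mu(\cD w_h)\le C\Theta\,\cN(\cD w_h).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $w_j$ be obtained by averaging $w$ on each dyadic subcube of $Q_h(z)$ of half-side $2^{-j}h$. Then $\norm{gw_0}{L^2(Q_h)}\le\norm{\cM_hg}{L^\infty}\norm w{L^2(Q_h)}$. Since $w_j-w_{j-1}$ is constant on the cubes of generation $j$,
\[
\norm{g(w_j-w_{j-1})}{L^2(Q_h)}\le\norm{\cM_{2^{-j}h}\,g}{L^\infty}\norm{w_j-w_{j-1}}{L^2(Q_h)}\le C2^{-j}h\norm{\cM_{2^{-j}h}\,g}{L^\infty}\norm{Dw}{L^2(Q_h)}.
\]
We sum over $j\ge1$, square, and integrate in $z$ to get the first inequality. For the second one, the means of $w$ on $Q_r(z)$ and $Q_{r/2}(z)$ differ by at most $Cr\cM_rDw(z)$, and we sum over $r=2^{-j}h$.

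(ii) For $z\in K$, the inverse inequality gives $\norm{\cD w_h}{L^\infty(K)}\le C\cM_{h_K}\cD w_h(z)$, whence the first bound. Together with the definition of $\cN$, it implies
\[
r\norm{\cM_r\cD w_h}{L^\infty}\le Cr\Big(\frac h{\max\{r,\hmin\}}\Big)^{d/2-\delta}\cN(\cD w_h)\qquad\text{for }0<r\le h.
\]
We sum over $r=2^{-j}h$. If $d\le2$, then $d/2-\delta<1$ and the sum is at most $Ch\,\cN(\cD w_h)$. If $d\ge3$, then $d/2-\delta>1$ and the sum is controlled by the term with $r\simeq\hmin$.
\end{proof}

\section{Finite element approximation of stable solutions}\label{sec:fem}

We first show that, on any shape-regular mesh, a discrete solution whose first component is uniformly close to $u$ is quasi-optimal. We then construct such a solution under a grading condition, and finally consider more general Hamiltonians.

\subsection{A priori estimates}

The test function used below is a discrete version of the usual one for small solutions of elliptic systems with quadratic growth, see \cite{G}.

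\begin{prop}\label{prop:apriori}
There are a constant $C_*$, independent of $\sigma$, and a number $\eps_*=\eps_*(\sigma)>0$ with the following property. If $y_h=y+e$ solves \eqref{eq:fem} and $\eps:=\norm{e_u}{L^\infty}+h\le\eps_*$, then
\begin{equation}\label{eq:form}
\norm{\psi De_u}{L^2}\le C\sqrt\eps\,\norm\psi{H^1}\quad\text{for all }\psi\in V_h,\qquad\norm{e_m}{H^1}\le C\sqrt\eps,
\end{equation}
and
\begin{equation}\label{eq:cea}
\norm e{H^1}\le C_*\inf_{w_h\in X_h}\norm{y-w_h}{H^1}.
\end{equation}
\end{prop}

\begin{proof}
Let $v=u_h-I_hu=I_he_u$. Then $\norm v{L^\infty}+\norm{D(v-e_u)}{L^\infty}\le C\eps$. The first equation in \eqref{eq:fem} reads
\begin{equation}\label{eq:hj}
\int De_u\cdot D\phi+\Big(\frac12(Du+Du_h)\cdot De_u+\lambda e_u-f(m_h)+f(m)\Big)\phi=0\qquad\text{for all }\phi\in V_h.
\end{equation}
As $f$ is bounded, it implies $\int Dv\cdot D\phi\le C\eps\int|D\phi|+C\int(1+|Dv|^2)|\phi|$. Let $\psi\in V_h$, take $\phi=I_h(\psi^2v)$, and write $\psi_K=\norm\psi{L^\infty(K)}$. By \eqref{eq:comm}, on each element $K$,
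\[
|\phi|\le C\eps\psi_K^2,\qquad|D\phi-\psi^2Dv|\le C\eps\psi_K\norm{D\psi}{L^\infty(K)}.
\]
Moreover, $\psi_K\norm P{L^2(K)}\le C\norm{\psi P}{L^2(K)}$ for every polynomial $P$ of degree at most $k$. This follows by compactness on the reference simplex, since a product of nonzero polynomials is nonzero. Combining these bounds, we find
\[
\norm{\psi Dv}{L^2}^2\le C\eps\big(\norm{\psi Dv}{L^2}^2+\norm\psi{H^1}^2\big),
\]
which gives the first part of \eqref{eq:form} when $\eps_*$ is small.

The second equation in \eqref{eq:fem} reads $\fb(e_m,\psi)=-\int m_hDe_u\cdot D\psi$. Lemma \ref{lem:infsup} for $\fb$, applied to $m_h-I_hm$, yields
\[
\norm{e_m}{H^1}\le Ch+C\sqrt\eps\,\norm{m_h}{H^1}\le C\sqrt\eps\,\big(1+\norm{e_m}{H^1}\big).
\]
This proves the second part of \eqref{eq:form}.

Next, we have $\norm{\min\{1,|\rho|\}}{L^{d+2}}\le\norm\rho{L^2}^{2/(d+2)}$ and $H^1\hookrightarrow L^{2(d+2)/d}$. By H\"older's inequality,
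\begin{equation}\label{eq:rem}
\norm{\fr(\rho_1)-\fr(\rho_2)}{L^2}\le C\big(\norm{\rho_1}{L^2}+\norm{\rho_2}{L^2}\big)^{2/(d+2)}\norm{\rho_1-\rho_2}{H^1}.
\end{equation}
Since $e_m=\Pi_he_m+(\Pi_hm-m)$ and $\norm{\Pi_hm-m}{L^\infty}\le Ch$, \eqref{eq:form} also gives $\norm{e_mDe_u}{L^2}\le C\sqrt\eps\norm e{H^1}$. Finally, $\int|De_u|^2|\phi|\le\norm{De_u}{L^2}\norm{\phi De_u}{L^2}$. Altogether,
\[
|\cR(e;\Phi_h)|\le C\eps^{1/(d+2)}\norm e{H^1}\norm{\Phi_h}{H^1}\qquad\text{for all }\Phi_h\in X_h.
\]
Let $\|\fa\|$ be the norm of $\fa$ on $H^1\times H^1$. Applying \eqref{eq:infsup} to $y_h-w_h$ and using \eqref{eq:error}, we get
\[
\norm e{H^1}\le(1+C_\fa\|\fa\|)\norm{y-w_h}{H^1}+C\eps^{1/(d+2)}\norm e{H^1}.
\]
For small $\eps_*$ this is \eqref{eq:cea} with $C_*=2(1+C_\fa\|\fa\|)$.
\end{proof}

\subsection{Existence and error estimates}

We can now prove our main result. The choice $s=1$ is always allowed by (H).

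\begin{thm}[Optimal approximation of stable solutions]\label{thm:main}
Let $d,k\ge1$. Assume {\rm(H)} and that $y\in W^{s+1,\infty}$ for some $s\in\{1,\dots,k\}$. Given $\sigma\ge1$ and $c_0>0$, there exist $\eps_0,h_0,\nu,C>0$ such that the following holds. Consider a $\sigma$-regular mesh with $h\le h_0$ and, if $d\ge3$, with
\begin{equation}\label{eq:grading}
\hmin\ge c_0\,h^{\frac{d+2s}{d-2}}.
\end{equation}
Then \eqref{eq:fem} has exactly one solution $y_h=(u_h,m_h)$ with $\norm{u-u_h}{L^\infty}\le\eps_0$. The Jacobian of \eqref{eq:fem} at $y_h$ is invertible, and the following estimates hold.
\begin{enumerate}
\item $\norm{y-y_h}{L^\infty}\le Ch^\nu$.
\item For every $q\in[2,\infty]$,
\[
\norm{\cM_h\cD(y-y_h)}{L^q}\le C\inf_{w_h\in X_h}\norm{y-w_h}{W^{1,q}}\le Ch^s.
\]
For $q=2$ the left-hand side is $\norm{y-y_h}{H^1}$.
\item $\norm{y-y_h}{L^2}\le Ch\norm{y-y_h}{H^1}\le Ch^{s+1}$.
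\item If $\hmin\ge c_0h$, then
\[
\norm{y-y_h}{W^{1,q}}\le C\inf_{w_h\in X_h}\norm{y-w_h}{W^{1,q}}\le Ch^s\qquad\text{for }2\le q\le\infty,
\]
and $\norm{y-y_h}{L^q}\le C_qh^{s+1}$ for $2\le q<\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1: existence and {\rm(i)}.} If $d\ge3$, \eqref{eq:grading} gives $h/\hmin\le Ch^{-2(s+1)/(d-2)}$. Therefore
\begin{equation}\label{eq:nu}
\Theta h^s\le Ch^\nu,\qquad\text{with }\nu=s\text{ if }d\le2\quad\text{and}\quad\nu=\min\Big\{s,\frac{2(s+1)\delta}{d-2}\Big\}>0\text{ if }d\ge3.
\end{equation}
We have $\norm{y-I_hy}{W^{1,\infty}}\le Ch^s$. Thus $P_hy-I_hy$ solves \eqref{eq:rhs} with $|G|\le Ch^s$, and Propositions \ref{prop:large}(i) and \ref{prop:small} give $\cN(\cD(P_hy-I_hy))\le Ch^s$.

Consider the compact convex set $\mathcal B=\{w_h\in X_h:\cN(\cD w_h)\le h^s\}$. For $w_h\in\mathcal B$ put
\[
e=P_hy+w_h-y=(I_hy-y)+(P_hy-I_hy+w_h).
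\]
We bound the first term in $W^{1,\infty}$ and the second by Lemma \ref{lem:mult}(ii). With \eqref{eq:nu}, this gives
\begin{equation}\label{eq:small}
\cN(\cD e)\le Ch^s,\qquad\norm e{L^\infty}\le C\mu(\cD e)\le Ch^\nu.
\end{equation}
Now $-\cR(e;\Phi)=\int G\cdot\cD\Phi$, where $|G\cdot\cD\Phi|\le C|\cD e|\big(|\cD e||\Phi|+|e||D\Phi|\big)$. By Lemma \ref{lem:mult}(i) and \eqref{eq:small}, $G$ is dominated by $Ch^\nu|\cD e|$. Let $\Psi(w_h)$ be the corresponding solution of \eqref{eq:rhs}. Propositions \ref{prop:large}(ii) and \ref{prop:small} yield
\begin{equation}\label{eq:Psi}
\norm{\cM_h\cD\Psi(w_h)}{L^q}\le Ch^\nu|\log h|\,\norm{\cM_h\cD e}{L^q},\qquad\cN(\cD\Psi(w_h))\le Ch^{\nu+s}|\log h|.
\end{equation}
For small $h$, the continuous map $\Psi$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $w_h$. Then $y_h=P_hy+w_h$ satisfies \eqref{eq:error}, and (i) follows from \eqref{eq:small}. From now on, $e=y_h-y$.

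\emph{Step 2: proof of {\rm(ii)--(iv)}.} By \eqref{eq:Psi} we have $\norm{\cM_h\cD e}{L^q}\le2\norm{\cM_h\cD(y-P_hy)}{L^q}$ for small $h$. Proposition \ref{prop:large}(i) then gives (ii).

To prove (iii), let $\Phi$ solve \eqref{eq:dual} with $g=e$ and $p=2$. Mollify $\Phi$ at scale $h$, apply $\Pi_h$, and call the result $\Phi_h$. Then
\[
\norm{\Phi-\Phi_h}{H^1}\le Ch\norm\Phi{H^2},\qquad\norm{\cD\Phi_h}{L^\infty(Q_h(z))}\le C\cM_{4h}\cD\Phi(z).
\]
By Fubini's theorem and (ii) with $q=\infty$,
\[
|\cR(e;\Phi_h)|\le C\int|\cD e|^2|\cD\Phi_h|\le C\int(\cM_h\cD e)^2\,\cM_{4h}\cD\Phi\le Ch^s\norm e{H^1}\norm\Phi{H^1}.
\]
Since $\norm e{L^2}^2=\fa(e,\Phi-\Phi_h)-\cR(e;\Phi_h)$, we obtain (iii).

If $\hmin\ge c_0h$, every $v_h\in X_h$ satisfies $|\cD v_h|\le C\cM_h\cD v_h$ almost everywhere. We apply this to the difference between $y_h$ and an arbitrary element of $X_h$. The first part of (iv) then follows from (ii) and \eqref{eq:avg}. For the second part, let $\Phi$ solve \eqref{eq:dual} with $g\in L^{q'}$. Then
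\[
\int g\cdot e=\fa(e,\Phi-\Pi_h\Phi)-\cR(e;\Pi_h\Phi)\le C_q\big(h+\norm e{W^{1,\infty}}\big)\norm e{W^{1,q}}\norm g{L^{q'}}\le C_qh^{s+1}\norm g{L^{q'}}.
\]

\emph{Step 3: uniqueness and invertibility.} Let $\eps_0\le\eps_*/2$, and take $h$ so small that $h\le\eps_0$ and $\norm e{L^\infty}\le\eps_0$. Let $y+\tilde e$ be a solution of \eqref{eq:fem} with $\norm{\tilde e_u}{L^\infty}\le\eps_0$, and set $w=(v,\rho)=\tilde e-e\in X_h$. By \eqref{eq:error}, for $\Phi_h=(\phi,\psi)\in X_h$,
\[
-\fa(w,\Phi_h)=\Lambda\int\Big(\frac12D(\tilde e_u+e_u)\cdot Dv-\fr(\tilde e_m)+\fr(e_m)\Big)\phi+\int(\rho D\tilde e_u+e_mDv)\cdot D\psi.
\]
We use \eqref{eq:form} for both solutions, together with \eqref{eq:rem} and $\norm{e_m}{L^\infty}\le\eps_0$. The right-hand side is then bounded by $C\eps_0^{1/(d+2)}\norm w{H^1}\norm{\Phi_h}{H^1}$. If $\eps_0$ is small, \eqref{eq:infsup} forces $w=0$.

The derivative of $\cR(\cdot\,;\Phi_h)$ at $e$ in a direction $w\in X_h$ is given by the same right-hand side, with $\tilde e_u$ replaced by $e_u$ and $\fr(\tilde e_m)-\fr(e_m)$ by $\fr'(e_m)\rho$. It obeys the same bound, so the Jacobian satisfies \eqref{eq:infsup} with constant $2C_\fa$.
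\end{proof}

\begin{rem}
Since $W^{1,p}\hookrightarrow L^\infty$ for $p>d$, the set on which uniqueness holds contains a fixed neighbourhood of $y$ in the spaces $W^{1,p}\times L^q$ of \cite[Theorem 5.4]{BLS}. Also, $m>0$ by \cite[Lemma 2.2]{BLS}. Hence (i) and the choice $\psi=1$ in \eqref{eq:fem} show that $m_h$ is a positive probability density for small $h$, without any angle condition on the mesh.
\end{rem}

\subsection{General Hamiltonians}\label{sec:general}

Under a stronger grading condition the gradients converge uniformly, so that the growth of the Hamiltonian plays no role. Consider
\begin{equation}\label{eq:general}
\begin{cases}
-\Delta u+H(x,Du,m)+\lambda u=0 & \text{in }\TT^d,\\
-\Delta m-\diver\big(mH_p(x,Du,m)\big)+\lambda m=\lambda m_0 & \text{in }\TT^d.
\end{cases}
\end{equation}

\begin{thm}[General Hamiltonians]\label{thm:general}
Let $d,k\ge1$ and $s\in\{1,\dots,k\}$. Let $y=(u,m)\in C^2\cap W^{s+1,\infty}$ solve \eqref{eq:general}, where $H$ is of class $C^3$ near $\{(x,Du(x),m(x)):x\in\TT^d\}$. Assume that the linearization of \eqref{eq:general} at $y$ has no nonzero $H^1$ solution. Given $\sigma\ge1$, $c_0>0$ and $1\le\gamma<(d+2s)/d$, there exist $\eps_0,h_0,\nu,C>0$ with the following property.

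On every $\sigma$-regular mesh with $h\le h_0$ and $\hmin\ge c_0h^\gamma$, the Galerkin discretization of \eqref{eq:general} has exactly one solution $y_h\in X_h$ with $\norm{y-y_h}{W^{1,\infty}}\le\eps_0$. The Jacobian at $y_h$ is invertible, and the estimates {\rm(i)--(iv)} of Theorem \ref{thm:main} hold.
\end{thm}

\begin{proof}
Multiply the first equation by $\Lambda=1+\norm{mH_{pp}}{L^\infty}^2$, where derivatives of $H$ are evaluated at $(x,Du,m)$. The coefficients of the linearized system are Lipschitz continuous. After an integration by parts in the term $\rho(H_p+mH_{pm})\cdot D\psi$, its bilinear form satisfies (A) with $A(\xi_1,\xi_2)=(\Lambda\xi_1,\xi_2+mH_{pp}\xi_1)$. The error equation is \eqref{eq:error} with $-\cR(e;\Phi)=\int G(x,\cD e)\cdot\cD\Phi$, where $G(x,0)=0$ and $|\partial_\xi G(x,\xi)|\le C|\xi|$ for small $|\xi|$.

In Step 1 of the previous proof, the first bound of Lemma \ref{lem:mult}(ii) now gives $\norm{\cD e}{L^\infty}\le Ch^\nu$ with $\nu=s-(\gamma-1)d/2>0$. Thus $G(\cdot,\cD e)$ is again dominated by $Ch^\nu|\cD e|$, and the rest of Steps 1 and 2 is unchanged. If $e$ and $\tilde e$ have $W^{1,\infty}$ norm at most $\eps_0$, then
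\[
|\cR(\tilde e;\Phi)-\cR(e;\Phi)|\le C\eps_0\norm{\tilde e-e}{H^1}\norm\Phi{H^1}.
\]
Together with \eqref{eq:infsup}, this gives uniqueness and the invertibility of the Jacobian.
\end{proof}

\section{Sharpness of the grading condition}\label{sec:sharp}

We return to \eqref{eq:mfg} and show that, for $s=k$, the exponent in \eqref{eq:grading} is optimal. Throughout this section $d\ge3$, $\be$ is the first coordinate vector, and
\[
\beta=\frac{d-2}2,\qquad Q=[-1,1]^d,\qquad\Sigma_t=\{x\in\RR^d:t\le|x|_\infty\le1\}.
\]
A \emph{discrete function} on a triangulation is a continuous piecewise polynomial of degree at most $k$. We often use the scaling $\norm{D(w(r\,\cdot))}{L^2(Q)}=r^{-\beta}\norm{Dw}{L^2(rQ)}$. From now on, \emph{constants denoted by $C$ or $c$ do not depend on shape regularity}.

\subsection{A self-similar family of meshes}

Let $0<t<t'\le1$ and let $\Gamma$ be the segment from $t\be$ to $t'\be$. Fix a triangulation of $\partial\Sigma_t$ having the points of $\Gamma\cap\partial\Sigma_t$ among its vertices. Let $\xi_1,\dots,\xi_n\in(t,t')$, with $n\le k+1$, and let $\varrho>0$ be such that the closed balls $B_i=\overline B(\xi_i\be,3\varrho)$ are disjoint and lie in the interior of $\Sigma_t$. We call a Lipschitz function $w$ on $\Sigma_t$ \emph{compatible} if
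\begin{itemize}
\item it is a polynomial of degree at most $k$ on each boundary simplex and on each $B_i$;
\item there is a polynomial $p$ in one variable, of degree at most $k$, such that $w(x)=p(x_1)$ at the points $\xi_i\be$ and at the points of $\Gamma\cap\partial\Sigma_t$.
\end{itemize}
The next lemma provides a mesh in which $\Gamma$ is a single edge, held at the points $\xi_i\be$ by the surrounding values, and which nevertheless approximates prescribed compatible functions. It is proved in Appendix \ref{sec:lever}.

\begin{lem}[A single lever]\label{lem:lever}
Let $\cW$ be a finite dimensional space of compatible functions and let $\eta>0$. There is a triangulation of $\Sigma_t$ which induces the given one on $\partial\Sigma_t$, has $\Gamma$ as an edge, and has the following properties.
\begin{enumerate}
\item For every discrete function $v$ and every $i$, with $C=C(d,k)$,
\[
|v(\xi_i\be)|\le C|B_i|^{-1/2}\norm v{L^2(B_i)}+\eta\norm{Dv}{L^2(\Sigma_t)}.
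\]
\item For every $w\in\cW$ there is a discrete function $v$ with $v=w$ on $\partial\Sigma_t$ and
\[
\norm{D(v-w)}{L^2(\Sigma_t)}\le\eta\norm{Dw}{L^2(\Sigma_t)}.
\]
\end{enumerate}
\end{lem}

We now put levers in series. Let $Q^j=2^{-j}Q$. For a Lipschitz function $w$ on $Q$, let $\bar w_j$ be its mean on $\partial Q^j$, and set
\[
a_j=2^{-j\beta}|w(2^{-j}\be)-\bar w_j|,\qquad b_j=\norm{Dw}{L^2(Q^j\setminus Q^{j+1})},\qquad E_j=\norm{Dw}{L^2(Q^j)}.
\]

\begin{lem}[A chain of levers]\label{lem:chain}
There is $C_1=C_1(d,k)\ge1$ such that, for all $\kappa\in[3/4,1)$ and $\eps\in(0,1)$, there exist triangulations $\mathcal T^J$ of $Q$, $J\ge1$, with the following properties. The mesh $\mathcal T^J$ consists of a fixed triangulation of $\Sigma_{1/2}$ scaled by $2^{-j}$, $0\le j<J$, and of a fixed triangulation of $Q$ scaled by $2^{-J}$. It has $\be$ as a vertex. For every discrete function $w$ and $0\le j<J$,
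\begin{enumerate}
\item $a_{j+1}\ge\kappa a_j-C_1b_j$;
\item there is a discrete function $v$ on $Q^j$ with $v=w$ on $\partial Q^j$ and $\norm{Dv}{L^2(Q^j)}\le C_1(b_j+\eps a_j)$.
\end{enumerate}
Moreover, there is a Lipschitz function $\zeta$, independent of $J$ and supported in $B(\be,\eps)$, with $\zeta(\be)=1$ and $\norm\zeta{H^1(\RR^d)}\le\eps$, such that
\begin{enumerate}[resume]
\item there is a discrete function $v$ on $Q$ with $v=\zeta$ on $\partial Q$ and $\norm{Dv}{L^2(Q)}\le C_1\eps$.
\end{enumerate}
\end{lem}

\begin{proof}
In this proof, constants depend only on $d$ and $k$. Let $M=\kappa2^\beta\in[1,2^\beta]$. Define $\xi_1,\dots,\xi_k\in(1/2,1)$ and a polynomial $\pi$ by
\[
\frac{\xi_i-1/2}{1-\xi_i}=2^{i-(k+1)/2}M^{1/k},\qquad\pi(\xi)=\prod_{i=1}^k\frac{\xi-\xi_i}{1-\xi_i}.
\]
Then $\pi(1)=1$ and $|\pi(1/2)|=M$. The points $1/2,\xi_1,\dots,\xi_k,1$ are separated uniformly in $\kappa$. We can therefore fix $\varrho=\varrho(d,k)$ such that the balls $\overline B(\xi_i\be,4\varrho)$ are disjoint and lie in the interior of $\Sigma_{1/2}$.

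Let $\eps'=\min\{\varrho,(1-\kappa)\eps\}$. Since points have zero capacity, there is a continuous piecewise affine function $\zeta$, supported in $B(\be,\eps')$, with $\zeta(\be)=1$ and $\norm\zeta{H^1(\RR^d)}\le\eps'$. Fix a triangulation of $Q$ which has $\be$ as a vertex and on whose elements $\zeta$ is affine. It induces triangulations of $\partial Q$ and, by scaling, of $\partial Q^1$.

Let $\mathcal S$ be the space of discrete functions on $\partial Q$. There is a linear map $\mathcal E$ which extends each $\tau\in\mathcal S$ to a Lipschitz function on $Q$, vanishing at distance at least $\varrho$ from $\partial Q$, with
\[
\norm{D\mathcal E\tau}{L^2(Q)}\le C\norm\tau{H^{1/2}(\partial Q)}.
\]
To obtain it, approximate in $H^1$ the harmonic extensions of a basis of $\mathcal S$ by Lipschitz functions with the same traces, and multiply by a cutoff function.

The functions $\mathcal E\tau+\pi(1/2)\tau(\be)\zeta(2\,\cdot)$ vanish on the balls $B_i$. They are compatible for $t=1/2$ and $t'=1$, with $p=\tau(\be)\pi$. We triangulate $\Sigma_{1/2}$ by applying Lemma \ref{lem:lever} to the space of these functions, with $\eta=1$. This defines $\mathcal T^J$.

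For each $\tau\in\mathcal S$ we get a discrete function $v_\tau$ on $\Sigma_{1/2}$, equal to $\tau$ on $\partial Q$ and to $\pi(1/2)\tau(\be)\zeta(2\,\cdot)$ on $\partial Q^1$, with
\[
\norm{Dv_\tau}{L^2(\Sigma_{1/2})}\le C\big(\norm\tau{H^{1/2}(\partial Q)}+\eps'|\tau(\be)|\big).
\]
In particular, $\norm{Dv_\zeta}{L^2(\Sigma_{1/2})}\le C\eps'$. Extend $v_\tau$ by $\pi(1/2)^i\tau(\be)v_\zeta(2^i\cdot)$ on $Q^i\setminus Q^{i+1}$, for $1\le i<J$, and by $\pi(1/2)^J\tau(\be)\zeta(2^J\cdot)$ on $Q^J$. The result is a discrete function $v$ on $Q$. Since $M2^{-\beta}=\kappa$,
\[
\norm{Dv}{L^2(Q)}\le C\norm\tau{H^{1/2}(\partial Q)}+C\eps'|\tau(\be)|\sum_{i\ge0}\kappa^i\le C\big(\norm\tau{H^{1/2}(\partial Q)}+\eps|\tau(\be)|\big).
\]
The choice $\tau=\zeta$ gives (iii).

By scaling, it suffices to prove (i) and (ii) for $j=0$, and we may assume that $\bar w_0=0$. The Poincar\'e and trace inequalities on $\Sigma_{1/2}$ give
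\[
\norm w{L^2(\Sigma_{1/2})}+\norm w{H^{1/2}(\partial Q)}+|\bar w_1|\le Cb_0.
\]
The choice $\tau=w$ now gives (ii). By Lemma \ref{lem:lever}(i), $|w(\xi_i\be)|\le Cb_0$. Since $\Gamma$ is an edge, $w$ is a single polynomial on it. Lagrange interpolation at $\xi_1,\dots,\xi_k,1$ yields $|w(\be/2)-\pi(1/2)w(\be)|\le Cb_0$. Hence $|w(\be/2)-\bar w_1|\ge Ma_0-Cb_0$, and (i) follows after multiplication by $2^{-\beta}$.
\end{proof}

On these meshes, functions that are almost discrete harmonic can grow towards the origin at a rate close to $|x|^{-\beta}$.

\begin{lem}[Amplification]\label{lem:growth}
Let $\theta=(1-1/(27C_1^2))^{1/2}$, $\kappa'\in(\theta,1)$ and $\kappa=(1+\kappa')/2$. There is $\eta_0=\eta_0(d,k,\kappa')\in(0,1)$ such that the following holds for the meshes $\mathcal T^J$ with parameters $\kappa$ and $\eps\le\eta_0$. Let $w$ be a discrete function and let $\Xi\ge0$. Assume that
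\begin{equation}\label{eq:almost}
\Big|\int_{Q^j}Dw\cdot D\phi\Big|\le\Big(\frac14E_j+2^{-j}\Xi\Big)\norm{D\phi}{L^2(Q^j)}
\end{equation}
for $0\le j<J$ and all discrete $\phi\in H_0^1(Q^j)$. If $E_0+4\Xi\le\eta_0a_0$, then $a_J\ge(\kappa')^Ja_0$.
\end{lem}

\begin{proof}
Write $\Xi_j=2^{-j}\Xi$. Let $v$ be given by Lemma \ref{lem:chain}(ii), and take $\phi=w-v$ in \eqref{eq:almost}. We get $E_j\le\frac14E_j+\Xi_j+2\norm{Dv}{L^2(Q^j)}$, so that $E_j\le3C_1(b_j+\eps a_j+\Xi_j)$. Therefore
\[
E_{j+1}^2=E_j^2-b_j^2\le\theta^2E_j^2+\eps^2a_j^2+\Xi_j^2.
\]
Set $F_j=E_j+4\Xi_j$. Using $\theta\ge3/4$ and Lemma \ref{lem:chain}(i), we obtain
\[
F_{j+1}\le\theta F_j+\eps a_j,\qquad a_{j+1}\ge\kappa a_j-C_1F_j.
\]
Let $\eta_1=(\kappa-\kappa')/C_1$ and $\eta_0=(\kappa'-\theta)\eta_1$. If $F_j\le\eta_1a_j$, then $a_{j+1}\ge\kappa'a_j$ and $F_{j+1}\le\eta_1\kappa'a_j\le\eta_1a_{j+1}$. Since $F_0\le\eta_1a_0$, the result follows by induction.
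\end{proof}

\subsection{Nonexistence of nearby discrete solutions}

\begin{thm}[Sharpness of the grading exponent]\label{thm:sharp}
Let $d\ge3$ and $k\ge1$. Assume {\rm(H)}, that $y\in C^{k+1}$, and that $u$ is not constant. For every $\gamma>(d+2k)/(d-2)$ there exist $\sigma\ge1$, $\eps_0>0$ and a sequence of $\sigma$-regular meshes, with $h\to0$ and $\hmin\ge h^\gamma$, on which \eqref{eq:fem} has no solution satisfying $\norm{u-u_h}{L^\infty}\le\eps_0$.
\end{thm}

\begin{proof}
Since $u$ is periodic and not constant, we may relabel the coordinates so that $\partial_1^{k+1}u\not\equiv0$. As $(d+2k)/(d-2)=1+(k+1)/\beta$, we can fix $\beta'\in(0,\beta)$ such that
\[
1+\frac{k+1}{\beta'}<\gamma\qquad\text{and}\qquad\kappa':=2^{\beta'-\beta}>\theta.
\]
Let $\kappa$ and $\eta_0$ be as in Lemma \ref{lem:growth}. The remaining parameters are chosen in the following order: a small $t>0$, which determines $\sigma$; then a small $\eps_0$; then any sufficiently small $\ell>0$ such that $1/(2\ell)$ is an integer. The constants $C$ and $c$, and those implied by $O(\cdot)$, do not depend on $t$, $\eps_0$ or $\ell$. Constants $C_t$ and $c_t$ may depend on $t$.

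\emph{Step 1: the reference cell.} We triangulate $tQ$ by $t\mathcal T^J$, with parameters $\kappa$ and $\eps=t^{k+1}\le\eta_0$. Let $\zeta$ be as in Lemma \ref{lem:chain}. On $\partial Q$ we use the trace of a uniform Kuhn triangulation of $Q$, so that opposite faces match. We take it so fine that its interpolation operator $I'$ satisfies $\norm{P-I'P}{H^1(Q)}\le t^{k+d/2}$ for all monomials $P$ of degree $k+1$.

To triangulate $\Sigma_t$, we take $t'=3/4$, $\varrho=t$, and distinct points $\xi_1,\dots,\xi_{k+1}\in[1/4,1/2]$ independent of $t$. For each monomial $P$ of degree $k+1$, let $T_i$ be its Taylor polynomial of degree $k$ at $\xi_i\be$. Let $p$ be the polynomial of degree at most $k$ with $p(\xi_i)=P(\xi_i\be)$ for all $i$. On $\Sigma_t$, set
\[
P^t=P-\chi_0P-\sum_{i=1}^{k+1}\chi_i(P-T_i)-\chi'(P-I'P)+p(t)\zeta(\cdot/t).
\]
Here $\chi_0$ equals $1$ on $tQ$ and is supported in $2tQ$, while $\chi_i$ equals $1$ on $B_i$ and is supported in $B(\xi_i\be,4t)$. These cutoff functions have gradients $O(1/t)$. The fixed cutoff function $\chi'$ equals $1$ on $\partial Q$ and vanishes on $\frac34Q$. For small $t$, the function $P^t$ is compatible. Since $t^\beta\eps=t^{k+d/2}$, we have $\norm{D(P-P^t)}{L^2(\Sigma_t)}\le Ct^{k+d/2}$.

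We triangulate $\Sigma_t$ by applying Lemma \ref{lem:lever} to the span of the functions $P^t$, with $\eta=t^{k+d/2}$. The approximation of $P^t$ given by Lemma \ref{lem:lever}(ii) equals $p(t)\zeta(\cdot/t)$ on $\partial(tQ)$, and we extend it to $tQ$ by Lemma \ref{lem:chain}(iii). We obtain a discrete function $\hat\Pi P$ on $Q$ such that
\begin{equation}\label{eq:cell}
\hat\Pi P=I'P\quad\text{on }\partial Q,\qquad\norm{D(P-\hat\Pi P)}{L^2(Q)}\le Ct^{k+d/2},
\end{equation}
with $C$ independent of $J$. We extend $\hat\Pi$ linearly to homogeneous polynomials of degree $k+1$.

\emph{Step 2: the meshes.} Tile $\TT^d$ by cells $z+\ell Q$, each carrying a scaled copy of the above triangulation of $Q$, where $J$ is the least integer with $2^{J\beta'}\ge\ell^{-k-1}$. The elements belong to a finite set of similarity classes that does not depend on $\ell$. Hence the meshes are $\sigma$-regular for some $\sigma=\sigma(t)$. Moreover, $h\le C\ell$ and
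\[
\hmin\ge c_t2^{-J}\ell\ge c_t\ell^{1+(k+1)/\beta'},
\]
so that $\hmin\ge h^\gamma$ for small $\ell$.

On each cell, Taylor's formula gives
\begin{equation}\label{eq:taylor}
u(z+\ell x)=T(x)+\ell^{k+1}\hat u(x),\qquad\hat u=P+R,\qquad x\in Q.
\end{equation}
Here $T$ has degree at most $k$, the polynomial $P$ is homogeneous of degree $k+1$ with bounded coefficients, $\hat u(0)=0$ and $|D\hat u(x)|\le C|x|^k$. Also, $\norm R{C^1(Q)}\to0$ as $\ell\to0$, uniformly in $z$. Let $IR$ be the nodal interpolant of $R$ on the reference cell. The functions $T+\ell^{k+1}(\hat\Pi P+IR)$ coincide with $I_hu$ on the cell boundaries, so they define an element of $V_h$. By \eqref{eq:cell} and Poincar\'e's inequality, its distance to $u$ in $H^1$ is at most
\[
\ell^k\Big(Ct^{k+d/2}+C_t\sup_z\norm R{C^1(Q)}+C_t\ell\Big).
\]
The same construction applies to $m$.

Assume now that $y_h=y+e$ solves \eqref{eq:fem} with $\norm{e_u}{L^\infty}\le\eps_0\le\eps_*(\sigma)/2$. Since the constant in \eqref{eq:cea} does not depend on $\sigma$, we have, for small $\ell$,
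\[
\norm e{H^1}\le Ct^{k+d/2}\ell^k.
\]
A fixed positive proportion of the cells satisfies $|\partial_1^{k+1}u(z)|\ge c$. Among them there is one, which we fix from now on, such that
\begin{equation}\label{eq:good}
|P(\be)|\ge c,\qquad\norm e{H^1(z+\ell Q)}\le C(t\ell)^{k+d/2}.
\end{equation}

\emph{Step 3: the input of the chain.} On $Q$, set $\hat e=\ell^{-k-1}e_u(z+\ell\,\cdot)$ and $\hat w=\hat u+\hat e$. By \eqref{eq:taylor}, $\hat w$ is discrete. Let $\bar e$ be the mean of $\hat e$ on $Q$. By \eqref{eq:good} and the Sobolev-Poincar\'e inequality,
\[
\norm{D\hat e}{L^2(Q)}+\norm{\hat e-\bar e}{L^{2d/(d-2)}(Q)}\le Ct^{k+d/2}.
\]
By H\"older's inequality, the root mean squares of $\hat e-\bar e$ on the balls $B_i$ and on $tQ$ are $O(t^{k+1})$. The scaled trace inequality then shows that the mean of $\hat w$ on $\partial(tQ)$ is $\bar e+O(t^{k+1})$. Lemma \ref{lem:lever}(i), applied to $\hat w-\bar e-\hat u(\xi_i\be)$, gives for small $\ell$
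\[
\hat w(\xi_i\be)-\bar e=\hat u(\xi_i\be)+O(t)=P(\be)\xi_i^{k+1}+O(t).
\]
On the edge $\Gamma$, the function $\hat w$ is a polynomial of degree at most $k$. Extrapolating from these $k+1$ values, we find
\[
\hat w(t\be)-\bar e=P(\be)\Big(t^{k+1}-\prod_{i=1}^{k+1}(t-\xi_i)\Big)+O(t).
\]
Let $w=\hat w(t\,\cdot)$, which is a discrete function on $\mathcal T^J$. We have shown that there is $c_1>0$, independent of $t$, $\eps_0$ and $\ell$, such that, for small $t$,
\begin{equation}\label{eq:input}
a_0\ge c_1,\qquad E_0=t^{-\beta}\norm{D\hat w}{L^2(tQ)}\le Ct^{k+1}.
\end{equation}

\emph{Step 4: the contradiction.} Write $w=\tilde u+\tilde e$, where $\tilde u=\hat u(t\,\cdot)$ and $\tilde e=\hat e(t\,\cdot)$. In the variable $x\in Q$, with $X=z+t\ell x$, equation \eqref{eq:hj} becomes
\[
\int_{Q^j}D\tilde e\cdot D\phi+(\mathbf b\cdot D\tilde e+g)\phi=0\qquad\text{for all discrete }\phi\in H_0^1(Q^j),
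\]
where
\[
\mathbf b(x)=\frac{t\ell}2(Du+Du_h)(X),\qquad g(x)=t^2\ell^{1-k}\big(\lambda e_u-f(m_h)+f(m)\big)(X).
\]
The element $K$ containing $X$ satisfies $h_K\ge c_t\ell|x|$. Since $u_h=I_hu+I_he_u$, the inverse inequality gives $|Du_h|\le C_t(1+\eps_0/h_K)$ on $K$. Thus $|\mathbf b(x)|\le C_t(\eps_0+\ell)/|x|$. By Hardy's inequality,
\[
\norm{\mathbf b\phi}{L^2(Q^j)}\le\frac14\norm{D\phi}{L^2(Q^j)},
\]
provided $\eps_0$ and $\ell$ are small in terms of $t$. Furthermore, \eqref{eq:good} gives $\norm g{L^2(Q)}\le C\ell t^{k+2}$, and we have
\[
\norm\phi{L^2(Q^j)}\le C2^{-j}\norm{D\phi}{L^2(Q^j)},\qquad\norm{D\tilde u}{L^2(Q^j)}\le C2^{-j}t^{k+1}.
\]
It follows that $w$ satisfies \eqref{eq:almost} with $\Xi=Ct^{k+1}$.

In view of \eqref{eq:input}, we can fix $t$ so small that $E_0+4\Xi\le\eta_0a_0$. Lemma \ref{lem:growth} and the choice of $J$ then give
\[
|w(2^{-J}\be)-\bar w_J|=2^{J\beta}a_J\ge c_12^{J\beta'}\ge c_1\ell^{-k-1}.
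\]
On the other hand, $|w|\le\eps_0\ell^{-k-1}+C$ on $Q$. These bounds are incompatible if $\eps_0\le c_1/4$ and $\ell$ is small.
\end{proof}

\begin{rem}
For $k=1$, Theorem \ref{thm:sharp} applies whenever $f\in W^{2,\infty}(\RR)$ is strictly increasing and $m_0$ is not constant. Indeed, the solution is then stable, and a constant $u$ would force $m$, hence $m_0$, to be constant. Monotonicity of the coupling therefore does not remove the need for a grading condition. The theorem makes no claim about discrete solutions that are far from $u$ in $L^\infty$, nor about meshes with a prescribed value of $\sigma$.
\end{rem}

\appendix

\section{Proof of Lemma \ref{lem:lever}}\label{sec:lever}

We use Bing's extension lemma: \emph{every finite geometric simplicial complex in $\RR^d$ is a subcomplex of a triangulation of a large simplex}. See \cite[Section I.2]{Bing}, and \cite[Lemma 5.1]{AP} for the statement in all dimensions. It also follows from the theorem of Ewald and Ishida \cite{EI} that every finite real fan is a subfan of a complete one. To see this, add the boundary of the large simplex to the complex, place the result in $\RR^d\times\{1\}$, and complete the fan over it. Then intersect with this hyperplane, and star the new cells inside the simplex in order of increasing dimension. For starring and derived subdivisions we refer to \cite[Chapters 2 and 3]{RoS}.

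Write $x=x_1\be+x'$ with $x'\in\be^\perp$. Since $d-1\ge2$, we can fix $k+1$ bases $(\bn_{i,1},\dots,\bn_{i,d-1})$ of $\be^\perp$, made of unit vectors and depending only on $d$ and $k$, whose positive cones $\mathcal C_i$ meet pairwise only at $0$. Then
\begin{equation}\label{eq:cones}
|x'|+|\tilde x'|\le C|x'-\tilde x'|\qquad\text{for }x'\in\mathcal C_i,\ \tilde x'\in\mathcal C_j,\ i\ne j.
\end{equation}
Let $\bn_i^*(x)$ be the coordinate of $x$ along $\bn_{i,1}$ in the basis $(\be,\bn_{i,1},\dots,\bn_{i,d-1})$. Below, $\omega>0$ is a small parameter. Constants $C'$ may depend on all the data of the lemma, but not on $\omega$.

\emph{Step 1: the prescribed elements.} For $1\le i\le n$, set $z_i=\xi_i\be+\omega^d\bn_{i,1}$ and define the $d$-simplices
\begin{align*}
N_i&=\conv\big(t\be,\ t'\be,\ z_i,\ \xi_i\be+\omega\bn_{i,2},\dots,\ \xi_i\be+\omega\bn_{i,d-1}\big),\\
S_i&=z_i+\varrho\conv\big(0,\ \bn_{i,1},\ \bn_{i,1}+\be,\ \bn_{i,1}+\bn_{i,2},\dots,\ \bn_{i,1}+\bn_{i,d-1}\big).
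\end{align*}
Both lie in $\RR\be+\mathcal C_i$, and
\begin{equation}\label{eq:sep}
\bn_i^*\le\omega^d\quad\text{on }N_i,\qquad|x-z_i|\le2\big(\bn_i^*(x)-\omega^d\big)\quad\text{for }x\in S_i.
\end{equation}
For small $\omega$ we have $S_i\subset B_i$, $N_i\subset\Sigma_t$ and $N_i\cap\partial\Sigma_t=\Gamma\cap\partial\Sigma_t$. Moreover $N_i\cap S_i=\{z_i\}$, while $N_i\cap N_j=\Gamma$ and $N_i\cap S_j=\emptyset$ for $i\ne j$. Hence the $N_i$, the $S_i$ and the boundary simplices, together with their faces, form a simplicial complex $\cK$. We denote their union by $|\cK|$.

Any triangulation containing $\cK$ has $\Gamma$ as an edge and satisfies (i) for small $\omega$. Indeed, the equivalence of normalized norms for polynomials on a simplex is affine invariant, $|S_i|\ge c|B_i|$, and $|N_i|$ is a fixed multiple of $\omega^{2d-2}$. So, for every discrete function $v$,
\begin{gather*}
|v(z_i)|\le C|B_i|^{-1/2}\norm v{L^2(B_i)},\\
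|v(z_i)-v(\xi_i\be)|\le C\omega^d|N_i|^{-1/2}\norm{Dv}{L^2(N_i)}\le C'\omega\norm{Dv}{L^2(N_i)}.
\end{gather*}

Constants are discrete functions and $\cW$ has finite dimension. To prove (ii), it therefore suffices to approximate finitely many compatible functions $w$, simultaneously and with arbitrary accuracy in $H^1$, by discrete functions with the same traces.

\emph{Step 2: approximation by functions that are polynomial on $\cK$.} Let $w$ be compatible, with associated polynomial $p$. Define $W$ on $|\cK|$ by $W=w$ on $\partial\Sigma_t\cup\bigcup_iS_i$ and
\[
W(x)=p(x_1)+\frac{w(z_i)-w(\xi_i\be)}{\omega^d}\,\bn_i^*(x)\qquad\text{on }N_i.
\]
By compatibility, these definitions agree on the intersections. The function $W$ is a polynomial of degree at most $k$ on each simplex of $\cK$. It is $C'$-Lipschitz on each $N_i$ and on $\partial\Sigma_t\cup\bigcup_iS_i$. We claim that it is $C'$-Lipschitz on $|\cK|$. Let $x\in N_i$ and let $\tilde x$ belong to another piece.
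\begin{itemize}
\item If $\tilde x\in N_j$ with $j\ne i$, we pass through the points $x_1\be$ and $\tilde x_1\be$ of $\Gamma$ and use \eqref{eq:cones}.
\item If $\tilde x\in S_j$, then $|\tilde x-z_j|\le C|x-\tilde x|$. This follows from \eqref{eq:sep} if $j=i$, and from \eqref{eq:sep} and \eqref{eq:cones} otherwise. We pass through $z_j\in N_j$, using the previous case if $j\ne i$.
\item If $\tilde x\in\partial\Sigma_t$, we pass through the point of $\Gamma\cap\partial\Sigma_t$ closest to $x$. Its distance to $x$ is at most $C'\operatorname{dist}(x,\partial\Sigma_t)$, because $|x'|\le C'\omega\min\{x_1-t,t'-x_1\}$ on $N_i$.
\end{itemize}
This proves the claim, and we extend $W$ to $\Sigma_t$ with $\norm W{W^{1,\infty}(\Sigma_t)}\le C'$.

A segment has zero capacity when $d\ge3$. Hence there is a Lipschitz function $\chi$, equal to $1$ near $\Gamma$, with arbitrarily small $H^1$ norm. We fix $\chi$, and then take $\omega$ so small that $\chi=1$ on all the $N_i$. The function $\tilde w=w+\chi(W-w)$ equals $W$ on $|\cK|$, and $\norm{\tilde w-w}{H^1(\Sigma_t)}\le C'\norm\chi{H^1(\Sigma_t)}$.

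\emph{Step 3: the triangulation.} We apply the extension lemma to $\cK$. Since $\partial\Sigma_t\subset|\cK|$, the simplices lying in $\Sigma_t$ form a triangulation $\mathcal T_1$ of $\Sigma_t$ containing $\cK$. Let $\varphi$ be the piecewise affine function equal to $0$ at the vertices of $\cK$ and to $1$ at the other vertices. After a derived subdivision of the simplices that are not in $\cK$, we may assume that $\varphi^{-1}(0)=|\cK|$.

Let $I_1$ be the nodal interpolation operator of degree $k$ on $\mathcal T_1$. The Lipschitz function $\tilde w-I_1\tilde w$ vanishes on $|\cK|$, so it belongs to $H_0^1(\Sigma_t\setminus|\cK|)$. It can thus be approximated arbitrarily well in $H^1$ by a function $\psi$ that vanishes near $|\cK|$ and is continuous and piecewise affine on some other triangulation. Choose $\tau\in(0,1)$ such that the finitely many functions $\psi$ vanish on $\{\varphi\le\tau\}$.

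Cutting the simplices of $\mathcal T_1$ along $\{\varphi=\tau\}$ gives a complex of convex cells that contains $\cK$. Subdivide its subcomplex $\{\varphi\ge\tau\}$ into simplices on which all the functions $\psi$ are affine. Then star the remaining cells that are not in $\cK$, in order of increasing dimension. The resulting triangulation refines $\mathcal T_1$ and still contains $\cK$. On it, $v=I_1\tilde w+\psi$ is discrete, equals $w$ on $\partial\Sigma_t$, and is as close to $w$ in $H^1$ as we wish. This proves (ii). \qed

\end{document}
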